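# SIGN CONSISTENCY OF ℓ₁-REGULARIZED POISSON REGRESSION AT NEARLY LINEAR SAMPLE SIZE FOR ALMOST EVERY SIGNING OF A DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the ℓ₁-regularized maximum-likelihood estimator in Poisson regression with the canonical link. For deterministic designs, known guarantees for recovering the signs of an $s$-sparse parameter in $\mathbb R^p$ need at least order $s^2\log p$ samples. We show that, when no coefficient is large, only rare sign patterns of the design incur this quadratic cost. Take any $\pm1$ matrix with well-conditioned active columns, and flip the signs of its rows and columns at random. Once $n\gg s\log n\log^2p$, the irrepresentability condition decides whether the estimator succeeds, and we identify its $\ell_\infty$-error to first order. This sample size is within a factor $\log p$ of what any estimator needs. We also show that exceptional signings exist and can require order $s^2\log p$ samples.

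***Index Terms*—** Poisson regression, ℓ₁-regularization, sign consistency, sample complexity, irrepresentability, random signs

## 1. INTRODUCTION

Li and Cevher [11] proved that the ℓ₁-regularized maximum-likelihood (ML) estimator selects the correct variables in Poisson regression when $\|A_{\mathcal S}\|_\infty\, s\log p\ll\sqrt n$, where $A_{\mathcal S}$ holds the active columns of the design. For a $\pm1$ design this means $n\gg s^4\log^2p$. More general theories reach $s^2\log p$ at best, whereas linear regression needs only order $s\log p$ samples [20]. The gap comes from the nonlinear residual in the optimality conditions. For a regularization coefficient $\rho$, this residual can be of order $s\rho^2$, and it has to be smaller than $\rho$.

This paper makes three contributions.

1. For almost every way of signing the rows and columns of a fixed matrix, we reduce the residual from $s\rho^2$ to $\sqrt s\,\rho^2$, up to logarithms. This gives matching conditions for success and failure of the unmodified estimator at *nearly linear* sample size (Theorem 4.1). The rows need not be samples from any distribution.

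2. For incoherent matrices we remove the irrepresentability hypothesis. The signs are then recovered down to the magnitude $(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt n$, which is the exact threshold of the orthogonal Gaussian model (Corollary 4.2).

3. We show that exceptional signings cannot be avoided (Proposition 4.3). For comparison, we also sharpen the theorem of [11] under its own hypotheses (Proposition 4.2).

### Notations

Subscripts $\mathcal S$ and $\mathcal S^c$ select entries, columns or blocks. For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are induced operator norms. The entrywise product is $\circ$, and scalar functions act entrywise. We write $\ell:=\log n$, and $a\ll b$ means $a/b\to0$. Unnumbered constants $c,C>0$ depend only on the number $L$ of Section 4 and may change between lines.

## 2. RELATED WORKS

We use the primal-dual witness method of Wainwright [20] and the signed irrepresentability condition of Zhao and Yu [21]. Extensions to nonlinear likelihoods include [1, 6, 9, 11, 12, 17]. The general theorems of [9, 12] require $n\gg s^2\log p$ times the square of a third-derivative constant. With careful localization, [12] gives the order $s^2\log p$ for bounded, well-conditioned Poisson designs, so we do not claim that order as new.

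Guarantees for related procedures are also at least quadratic. The sample size is $s^3\log p$ for nonconvex penalties in [13] and for Bayesian selection in [8], and $s^2\log p$ in the recent Bayesian analysis [10]. The Poisson result of [7] concerns a quadratic surrogate with $p$ fixed. Linear dependence on $s$ is known for $\ell_2$-estimation with i.i.d. sub-Gaussian rows [14], and for least-squares support recovery in single-index models with Gaussian rows [15].

Random signs were used by Candès and Plan [4] to reach nearly linear sparsity in the linear model. Dudeja, Sen and Lu [5] used randomly signed deterministic matrices to prove universality for regularized least squares. Neither problem has a nonlinear residual. In the Poisson model the signs also change the Hessian and the law of the noise.

Our proof combines classical tools: the Poisson kernel, the maximum principle, the Maurey–Pisier inequality [16], and the noncommutative Khintchine inequality as used by Rudelson [19]. The use of Brouwer's theorem for Proposition 4.2 follows [18].

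## 3. PROBLEM FORMULATION

Let $A\in\mathbb R^{n\times p}$, $p\ge n$, have rows $a_i$. Let $\theta^\natural\in\mathbb R^p$ have support $\mathcal S$ of size $s\ge1$. Given $A$, we observe independent Poisson variables $Y_i$ with means $\lambda_i=e^{-\langle a_i,\theta^\natural\rangle}$. The estimator is

$$\hat\theta\in\arg\min_{\theta}\{f(\theta)+\rho\|\theta\|_1\},\qquad f(\theta):=\frac1n\sum_{i=1}^n\left[Y_i\langle a_i,\theta\rangle+e^{-\langle a_i,\theta\rangle}\right].$$

Put $g:=\nabla f(\theta^\natural)$, $H:=\nabla^2f(\theta^\natural)$, $G:=A^TA/n$ and $z:=\operatorname{sign}(\theta^\natural_{\mathcal S})$. Also put

$$\theta_{\min}:=\min_{k\in\mathcal S}|\theta^\natural_k|,\quad \nu:=\max_i\|(a_i)_{\mathcal S}\|_2,\quad K:=\max_{i,j}|A_{ij}|,\quad\lambda_{\max}:=\max_i\lambda_i .$$

A *random signing* of a deterministic matrix $B$ is $A=\operatorname{diag}(\epsilon)B\operatorname{diag}(\sigma)$, where the entries of $\epsilon$ and $\sigma$ are independent fair signs. Probabilities then refer to both the signs and the counts. The parameter $\theta^\natural$ is fixed.

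## 4. MAIN RESULT

Fix $L\ge1$. The following assumptions, like $\nu$ and $K$, do not depend on the signing.

**Assumption 1.** The eigenvalues of $G_{\mathcal S,\mathcal S}$ lie in $[1/L,L]$.

**Assumption 2.** $\nu\|\theta^\natural\|_\infty\sqrt{\log n}\le L$.

For a $\pm1$ matrix we have $\nu=\sqrt s$. If the nonzero coefficients have comparable sizes, Assumption 2 then reads $\|\theta^\natural\|_2\sqrt{\log n}=O(1)$. This is the scaling that keeps the intensities bounded. The assumption does exclude signals with a few much larger coefficients.

**Assumption 3.** Every column of $A$ has $\ell_2$-norm at most $\sqrt n$.

*Remark.* In place of Assumption 1, [11] assumes $\langle v,H_{\mathcal S,\mathcal S}v\rangle\ge\mu\|v\|_1\|v\|_\infty$ and treats $\mu$ as a constant. Averaging over $v=(1,\pm(s-1)^{-1/2},\dots,\pm(s-1)^{-1/2})$ gives $\mu\le2\lambda_{\max}/\sqrt s$. So $\mu$ cannot stay constant when $s$ grows and the intensities are bounded.

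Two quantities do depend on the signing:

$$\iota:=\|H_{\mathcal S^c,\mathcal S}H_{\mathcal S,\mathcal S}^{-1}z\|_\infty,\qquad\kappa:=\|H_{\mathcal S,\mathcal S}^{-1}z\|_\infty .$$

The hypotheses of [11] imply $\iota<1-\alpha$ and $\kappa\le1/\mu$.

**Theorem 4.1.** *There is $C=C(L)$ with the following property. Let $A$ be a random signing of any matrix satisfying Assumptions 1–3. Let $n\ge C$, $\alpha\in(0,1)$, and*

$$\frac C\alpha\left(\sqrt{\frac{\log p}n}+\frac{K\log p}n\right)\le\rho\le\frac{\alpha}{C\nu\sqrt{\log n\log p}}.\tag{1}$$

*Then, with probability at least $1-2/n$, we have $\kappa\le C\sqrt{\log n}$ and both of the following hold.*

1. *If $\iota\le1-\alpha$ and $\theta_{\min}>(\kappa+\alpha)\rho$, then $\hat\theta$ is unique, $\operatorname{sign}\hat\theta=\operatorname{sign}\theta^\natural$, and*
$$(\kappa-\alpha)\rho\le\|\hat\theta-\theta^\natural\|_\infty\le(\kappa+\alpha)\rho .$$
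2. *If $\iota\ge1+\alpha$, then no minimizer has the sign pattern of $\theta^\natural$.*

The upper limit on $\rho$ in [11] has order $\mu^2/(s\|A_{\mathcal S}\|_\infty)$. In (1), logarithms replace the factor $s/\mu^2$, and $\nu\le\|A_{\mathcal S}\|_\infty$.

Now let $p$, $s$, $B$ and $\theta^\natural$ vary with $n$, keeping $L$ and $\alpha$ fixed.

**Definition 4.1.** The estimator is *sign consistent* if $\mathbb P\{\operatorname{sign}\hat\theta=\operatorname{sign}\theta^\natural\}\to1$ for some sequence $\rho_n$.

Taking $\rho$ at the lower end of (1) gives the sample complexity.

**Corollary 4.1.** *Let $A$ be a random signing satisfying Assumptions 1–3, with $K\le\sqrt{n/\log p}$ and*
$$n\gg\nu^2\log n\log^2p .$$
*Suppose that $\iota\le1-\alpha$ and $\theta_{\min}\ge C\alpha^{-1}(1+\kappa)\sqrt{\log p/n}$ with probability tending to one. Then $\hat\theta$ is sign consistent, and $\|\hat\theta-\theta^\natural\|_\infty\to0$ in probability.*

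The next result has no hypothesis on the Hessian.

**Corollary 4.2.** *Let $A$ be a random signing of a $\pm1$ matrix satisfying Assumption 1 and $\max_{k\in\mathcal S,\,j\ne k}|G_{jk}|\ll(s\log p)^{-1/2}$. Suppose that, for a fixed $\varepsilon>0$,*

$$(1+\varepsilon)\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt n}\le\theta_{\min}\le\|\theta^\natural\|_\infty\ll\frac1{\sqrt{s\log n\log p}} .$$

*Then $\hat\theta$ is sign consistent with $\rho=(1+\varepsilon/2)\sqrt{2\log p/n}$.*

This range of magnitudes is nonempty when $n\gg s\log n\log^2p$, and coherence $O(\sqrt{\log p/n})$ then suffices. For $s\le p/2$, its lower end matches the exact recovery threshold in the Gaussian sequence model [3].

*Remark.* For $\pm1$ designs with $s\le p/2$, no estimator can improve this sample size by more than a factor $\log p$. Fix $s-1$ coefficients and place the last one, of size at most $L/\sqrt{s\log n}$, uniformly among the other positions. The expected Kullback–Leibler divergence from the model without it is at most $Cn/(s\log n)$. Fano's inequality therefore requires $n\ge cs\log n\log p$.

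The last two results describe what happens without random signs.

**Proposition 4.2.** *Let $A$ be deterministic and satisfy Assumption 3, with $H_{\mathcal S,\mathcal S}\succ0$ and $\|H_{\mathcal S^c,\mathcal S}H_{\mathcal S,\mathcal S}^{-1}\|_\infty\le1-\alpha$. Put*
$$d:=s\|H_{\mathcal S,\mathcal S}^{-1}\|_2,\qquad\Omega:=\min\left\{Kd,\ \|A_{\mathcal S}H_{\mathcal S,\mathcal S}^{-1}\|_\infty\sqrt{\lambda_{\max}d}\right\}.$$
*If $\rho\le\alpha/(8\Omega)$, then with probability at least $1-2p\exp[-n\alpha^2\rho^2/(32\lambda_{\max}+3K\alpha\rho)]$, the estimator is unique, $\hat\theta_{\mathcal S^c}=0$, and $\|\hat\theta-\theta^\natural\|_\infty\le\frac32\|H_{\mathcal S,\mathcal S}^{-1}\|_\infty\,\rho$.*

Under the hypotheses of [11], $\|H_{\mathcal S,\mathcal S}^{-1}\|_2\le\|H_{\mathcal S,\mathcal S}^{-1}\|_\infty\le1/\mu$. The admissible $\rho$ is thus at least $4\sqrt s$ times larger than there. For bounded, well-conditioned designs the resulting sample size is $s^2\log p$, and this order cannot be lowered.

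**Proposition 4.3.** *There is an absolute $c>0$ with the following property. Let $s$ be a power of $4$, let $4s$ divide $n$, and let $n\to\infty$ with $n\le p\le e^n$ and $n\le cs^2\log p$. Then there are deterministic $A$ and $\theta^\natural$ satisfying Assumptions 1–3 with $L=100$, $K\le1$, $H_{\mathcal S^c,\mathcal S}=0$, $\kappa\le100$ and $\theta_{\min}=(s\log n)^{-1/2}$, such that with probability tending to one no $\rho>0$ gives a minimizer with support $\mathcal S$.*

We do not determine how far Assumption 2 can be relaxed, and we do not optimize the dependence of the constants on $L$.

## 5. PROOF OF THE MAIN RESULT

We start from the primal-dual witness criterion [20].

**Lemma 5.1.** *Let $A_{\mathcal S}$ have full column rank. Suppose that $\check\theta_{\mathcal S^c}=0$, $-[\nabla f(\check\theta)]_{\mathcal S}\in\rho\,\partial\|\check\theta_{\mathcal S}\|_1$, and $\|[\nabla f(\check\theta)]_{\mathcal S^c}\|_\infty<\rho$. Then $\check\theta$ is the unique minimizer.*

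*Proof.* The optimality conditions hold at $\check\theta$. As $f$ is a strictly convex function of $A\theta$, all minimizers share $A\theta$ and hence the gradient. They therefore vanish on $\mathcal S^c$, and the rank condition makes them equal. □

For $b\in\mathbb R^s$, write
$$\Gamma_Hb:=(H_{\mathcal S,\mathcal S}^{-1}b,\ H_{\mathcal S^c,\mathcal S}H_{\mathcal S,\mathcal S}^{-1}b)\in\mathbb R^p,$$
and define $\Gamma_G$ in the same way. Put $\zeta:=(0,g_{\mathcal S^c})-\Gamma_Hg_{\mathcal S}$ and $\bar\beta:=\|\theta^\natural\|_\infty+n^{-1/2}$. The central step is the following bound on the residual, proved in Section 6.

**Theorem 5.2.** *Let $A$ be a random signing satisfying Assumptions 1–3. Let $n\ge C$ and $\sqrt{\log p/n}\le\rho\le c/(\nu\sqrt{\ell\log p})$. With probability at least $1-1/n$, there is $\check\theta$ with $\check\theta_{\mathcal S^c}=0$ and $[\nabla f(\check\theta)]_{\mathcal S}=-\rho z$ such that*

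$$\big(\check\theta_{\mathcal S}-\theta^\natural_{\mathcal S},\ [\nabla f(\check\theta)]_{\mathcal S^c}\big)=-\rho\,\Gamma_Hz+\zeta+r,\qquad\|r\|_\infty\le C\nu\rho^2\sqrt{\ell\log p},\tag{2}$$

*and moreover*

$$\kappa\le C\sqrt\ell,\qquad\|\Gamma_Hz-\Gamma_Gz\|_\infty\le C\nu\bar\beta\sqrt{\ell\log p}.\tag{3}$$

To control $\zeta$ we use Bernstein's inequality for Poisson sums [2]. For $w\in\mathbb R^n$ and $v=\sum_i\lambda_iw_i^2$,

$$\mathbb P\Big\{\Big|\sum_iw_i(Y_i-\lambda_i)\Big|\ge t\ \Big|\ A\Big\}\le2\exp\Big[-\frac{t^2}{2v+\frac23\|w\|_\infty t}\Big].\tag{4}$$

**Lemma 5.3.** *Under Assumptions 1–3, a random signing satisfies $\max_i|\log\lambda_i|\le3\nu\|\theta^\natural\|_\infty\sqrt\ell$ with probability at least $1-2n^{-3}$. Given such a signing, for each $j$ and $x>0$,*
$$|\zeta_j|\le\sqrt{2v_jx/n}+(K+C\nu)x/n$$
*with probability at least $1-2e^{-x}$. Here $v_j=(H_{\mathcal S,\mathcal S}^{-1})_{jj}$ on $\mathcal S$ and $v_j=H_{jj}$ on $\mathcal S^c$.*

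*Proof.* The first claim is Hoeffding's inequality in $\sigma$. It gives $\|H_{\mathcal S,\mathcal S}^{-1}\|_2\le C$ and $\|H_{\mathcal S,j}\|_2\le C$. Each $\zeta_j$ is then a sum as in (4), with $\|w\|_\infty\le(K+C\nu)/n$. Its variance is at most $v_j/n$, because $g$ has covariance $H/n$. □

*Proof of Theorem 4.1.* Condition (1) implies the hypothesis of Theorem 5.2, and also $\nu^2\log p\le n$. Apply Lemma 5.3 with $x=3\log p$. If $C$ in (1) is large enough, then with probability at least $1-2/n$ we have (2), (3) and $\|\zeta+r\|_\infty<\alpha\rho$.

In case 1, (2) gives the two-sided error bound for $\check\theta$, so $\check\theta_{\mathcal S}$ has signs $z$. It also gives $\|[\nabla f(\check\theta)]_{\mathcal S^c}\|_\infty<\rho$. Lemma 5.1 yields $\hat\theta=\check\theta$.

In case 2, a minimizer with the correct signs would solve $[\nabla f]_{\mathcal S}=-\rho z$. It would equal $\check\theta$ by strict convexity on $\mathbb R^{\mathcal S}$. But (2) gives $\|[\nabla f(\check\theta)]_{\mathcal S^c}\|_\infty>\rho$, which contradicts optimality. □

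*Proof of Corollary 4.2.* All statements below hold with probability tending to one. Theorem 5.2 applies and gives $\|r\|_\infty=o(\rho)$ and $\|\Gamma_Hz-\Gamma_Gz\|_\infty=o(1)$.

The rows of $(I-G_{\mathcal S,\mathcal S})G_{\mathcal S,\mathcal S}^{-1}$ and $G_{\mathcal S^c,\mathcal S}G_{\mathcal S,\mathcal S}^{-1}$ have $\ell_2$-norm $o(1/\sqrt{\log p})$. Hoeffding's inequality in $\sigma$ therefore gives $\|\Gamma_Gz-(z,0)\|_\infty=o(1)$.

In Lemma 5.3 we have $\lambda_i=1+o(1)$ and $v_j=1+o(1)$ uniformly. Take $x=\log p+\sqrt{\log p}$ on $\mathcal S^c$ and $x=\log s+\sqrt{\log p}$ on $\mathcal S$. Then

$$\|[\nabla f(\check\theta)]_{\mathcal S^c}\|_\infty\le\sqrt{2\log p/n}+o(\rho)<\rho,\qquad\|\check\theta-\theta^\natural\|_\infty\le\rho+\sqrt{2\log s/n}+o(\rho)<\theta_{\min}.$$

Lemma 5.1 completes the proof. □

Both propositions use the following identity, valid for $\Delta$ supported on $\mathcal S$ and $u=A\Delta$:

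$$\nabla f(\theta^\natural+\Delta)=g+H\Delta-R(\Delta),\qquad R(\Delta):=\tfrac1nA^T[\lambda\circ(e^{-u}-1+u)].\tag{5}$$

*Proof of Proposition 4.2.* By (4), $\|g\|_\infty\le\alpha\rho/4$ with the stated probability. For $w$ in the cube $\|w\|_\infty\le\alpha\rho/4$, let $\Delta(w)$ minimize
$$\tfrac12\langle\Delta,H\Delta\rangle+\langle g-w,\Delta\rangle+\rho\|\theta^\natural+\Delta\|_1$$
over $\mathbb R^{\mathcal S}$. This minimizer is continuous in $w$, and $\|(H\Delta)_{\mathcal S}\|_\infty\le(1+\alpha/2)\rho$.

Write $m:=\|A_{\mathcal S}H_{\mathcal S,\mathcal S}^{-1}\|_\infty$. Since $m\le Kd$ and $\lambda_{\max}d\ge1$, we have $m\le\Omega$. Hence
$$\|u\|_\infty\le\tfrac32m\rho\le\tfrac3{16},\qquad\tfrac1n\sum_i\lambda_iu_i^2\le\tfrac94d\rho^2 .$$
In this range $0\le e^{-u_i}-1+u_i\le\frac23u_i^2$. Bounding $|A_{ij}|$ by $K$, or using Cauchy–Schwarz and Assumption 3, gives $\|R(\Delta(w))\|_\infty\le\frac32\Omega\rho^2\le\alpha\rho/4$.

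Brouwer's theorem now provides $w=R(\Delta(w))$. By (5), $\check\theta=\theta^\natural+\Delta(w)$ satisfies the optimality conditions on $\mathcal S$. On $\mathcal S^c$ its gradient is at most $\alpha\rho/2+(1-\alpha)(1+\alpha/2)\rho<\rho$ in absolute value. Lemma 5.1 applies, and the error bound follows from the bound on $(H\Delta)_{\mathcal S}$. □

*Proof of Proposition 4.3.* Let $F$ be the $s\times s$ Kronecker power of $\mathbf 1\mathbf 1^T-2I_4$. Then $F^TF=sI$ and $F\mathbf 1=\sqrt s\,\mathbf 1$. Let $A_{\mathcal S}$ consist of the rows of $F/10$ and $-F/10$, each repeated $n/(2s)$ times. Put $\theta^\natural_{\mathcal S}=(s\ell)^{-1/2}\mathbf 1$. Then $\lambda_i=e^{\pm b}$ with $b\le1/10$, and $H_{\mathcal S,\mathcal S}=(\cosh b)I/100$.

Give one inactive column $j_0$ the entries $1/(2\lambda_i)$. Group identical rows of $A_{\mathcal S}$ into pairs. In each remaining column, give every pair the entries $(1,-1)$ or $(-1,1)$, independently at random. Then $H_{\mathcal S^c,\mathcal S}=0$. For these remaining columns, $[\nabla f(\theta)]_j=g_j$ whenever $\theta$ is supported on $\mathcal S$.

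With probability tending to one, a fixed positive fraction of the pairs have counts that differ by exactly one. Given the counts, the $ng_j$ of the remaining columns are independent. Each is a simple random walk of length proportional to $n$, plus an independent symmetric variable. Put $\rho_0:=c_1\sqrt{\log p/n}$ with $c_1$ a small absolute constant. The standard lower bound for binomial tails shows that $g_j\ge\rho_0$ with conditional probability at least $cp^{-1/2}$.

Thus, with probability tending to one, some such $g_j$ is at least $\rho_0$. By averaging, this remains true for some deterministic choice of the columns. Chebyshev's inequality also gives $|g_{j_0}|\le\rho_0/4$ and $\|g_{\mathcal S}\|_2\le\sqrt s\rho_0/4$ with probability tending to one.

Suppose that $\theta^\natural+\Delta$ is a minimizer with support $\mathcal S$. Then $\rho\ge\rho_0$. By the symmetry of the rows,
$$D:=\tfrac1n\sum_i(e^{-u_i}-1+u_i)=\tfrac1n\sum_i(\cosh u_i-1)\ge\|\Delta\|_2^2/200 .$$
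Optimality at $j_0$ gives $|g_{j_0}-D/2|\le\rho$, so $D\le2.5\rho$. Hence $\|R(\Delta)_{\mathcal S}\|_\infty\le e^bD/10\le0.3\rho$. Optimality on $\mathcal S$ then gives $\|(H\Delta)_{\mathcal S}\|_2\ge0.45\sqrt s\rho$, and so $D\ge9s\rho^2$. Therefore $s\rho_0\le s\rho<1$, which is false when $n\le c_1^2s^2\log p$. □

## 6. TECHNICAL SUPPLEMENTS

Reversing all row and column signs leaves the intensities unchanged. In the coordinates of $B$ it reverses the residual, which therefore has a symmetric law. To turn this symmetry into a bound, we replace the signs and the counts by smooth complex variables, for which Gaussian concentration is available. The maximum principle then transfers the bound to the original variables.

### 6.1. Complex substitutes for signs and counts

A *disc* is a function that is continuous on $|t|\le1$ and holomorphic inside. For $x\in(-1,1)$, let $\tau_x(w):=(x+w)/(1+xw)$. If $W$ is uniform on the unit circle, then $t\mapsto\tau_x(tW)$ is a disc with value $x$ at $0$. For $|t|=1$ it lies on the unit circle, and its argument has density $P_x/(2\pi)$, where
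$$P_x(\varphi)=1+2\sum_{k\ge1}x^k\cos k\varphi$$
is the Poisson kernel.

**Lemma 6.1.** *Let $0<\delta\le1$ and $\mathcal D:=\{w:|w|\le2,\ |\operatorname{Im}w|\le\delta\}$. There is a random disc in $\mathcal D$, with derivative bounded by a constant $C_\delta$, whose value at $0$ is a fair sign. At every $|t|=1$ it has the law of $\psi(\gamma)$, where $\gamma$ is standard normal and $\psi:\mathbb R\to\mathcal D$ is $C_\delta$-Lipschitz. This law is symmetric.*

*Proof.* Let $x:=\sqrt{\tanh(1/\delta)}$ and $\Psi(w):=\delta\operatorname{artanh}(xw)$. Then $\Psi$ is odd and $\Psi(x)=1$. For $|w|\le1$ we have $|\operatorname{Im}\Psi|\le\pi\delta/4$ and $|\Psi|\le\delta\operatorname{artanh}x\le1+\frac12\log2$.

Take $t\mapsto\Psi(\tau_{\pm x}(tW))$ with a fair sign. For $|t|=1$, the argument of $\tau_{\pm x}(tW)$ has density $(P_x+P_{-x})/(4\pi)$. This density is $\pi$-periodic, which gives the symmetry. It is bounded below, so its quantile function is Lipschitz. Composing with the normal distribution function gives $\psi$. □

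**Lemma 6.2.** *Let $\Lambda\ge1$ and $N\sim\operatorname{Poisson}(\Lambda)$. There is a random holomorphic function $\Xi$ on $|\lambda|<2\Lambda$ such that, for $|\lambda|\le\Lambda$,*
$$\mathbb E\,\Xi(\lambda)=\mathbb E\,\Xi'(\lambda)=0,\qquad|\Xi(\lambda)|+|\Xi'(\lambda)|\le C_\Lambda(1+N).$$
*For each $\lambda\in[0,\Lambda]$ there is also a random disc $\xi_\lambda$ with $|\xi_\lambda|+|\xi'_\lambda|\le C_\Lambda(1+N)$, such that $\xi_\lambda(0)+\lambda\sim\operatorname{Poisson}(\lambda)$ and $\xi_\lambda(t)$ has the law of $\Xi(\lambda)$ for every $|t|=1$.*

*Proof.* Let $x:=1/100$ and $h(\varphi):=2\sum_{k\ge1}x^k\sin(k\varphi)/k$. On the strip $|\operatorname{Im}\varphi|\le1$ we have $|h|,|h'|\le1/4$. For real $U$ and $|b|<2$, the map $\varphi\mapsto U-bh(\varphi)$ is a contraction of the strip. Its fixed point $\Theta(b,U)$ is holomorphic in $b$, being a uniform limit of holomorphic iterates.

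For $b\in[0,1]$, the map $\varphi\mapsto\varphi+bh(\varphi)$ is an increasing bijection of $[0,2\pi]$ with derivative $1-b+bP_x$. So for $U$ uniform on $[0,2\pi]$, the variable $e^{\mathrm i\Theta(b,U)}$ has the law of $\tau_{xI}(W)$ with $I\sim\operatorname{Bernoulli}(b)$. Its mean is $xb$, and the identity theorem extends this to all $|b|<2$.

With $b=\lambda/\Lambda$ and independent copies of these variables, set
$$\Xi(\lambda):=\frac1x\sum_{j\le N}e^{\mathrm i\Theta(b,U_j)}-\lambda,\qquad\xi_\lambda(t):=\frac1x\sum_{j\le N}\tau_{xI_j}(tW_j)-\lambda .$$
Poisson thinning gives the law of $\xi_\lambda(0)$. Cauchy's formula gives the claims about $\Xi'$. □

### 6.2. Proof of Theorem 5.2

Absorb $\sigma$ into the parameter, which changes the coordinates in (2) and (3) only by signs. Then $A=\operatorname{diag}(\epsilon)B$ and $\theta^\natural_{\mathcal S}=\beta\circ z$, where $\beta$ is fixed and positive and $(z,\epsilon)$ consists of independent fair signs. Let $X:=B_{\mathcal S}$, with rows $x_i$. The hypotheses give

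$$\|X\|_2\le\sqrt{Ln},\qquad\nu^2\ge s/L,\qquad\nu^2\ell^3\le n,\qquad\nu\bar\beta\sqrt\ell\le L+1.\tag{6}$$

Set $\delta:=1/(200L)$, $\Lambda:=e^{201L}$ and $\omega:=C_1\nu\rho\sqrt\ell$. The constants $C_1,C_2\ge1$ are chosen in Section 6.3. The constant $c$ of the theorem is chosen after $C_1$, so $\omega\le C_1c$ is as small as we need.

**A truncated iteration.** An *input* is a triple $\mathbf x=(z,\epsilon,\xi)\in\mathcal D^s\times\mathcal D^n\times\mathbb C^n$. Write
$$|w|_\square:=\max\{|\operatorname{Re}w|/(100L),\ 4|\operatorname{Im}w|\}.$$
Let $\Pi$ and $\Pi_\omega$ be the projections of $\mathbb C$ onto $\{|w|_\square\le1\}$ and $\{|w|\le\omega\}$. For an input, define

$$\eta:=X(\beta\circ z),\qquad\lambda:=\exp(-\epsilon\circ\Pi\eta),\qquad M:=X^T\operatorname{diag}(\lambda)X/n .$$

We have $|\operatorname{Im}(\epsilon_i\Pi\eta_i)|\le1$ and $1/\Lambda\le|\lambda_i|\le\Lambda$. Hence $\operatorname{Re}\lambda_i\ge c$, so $\operatorname{Re}(h^*Mh)\ge c\|h\|_2^2$ for all $h\in\mathbb C^s$, and $\|M^{-1}\|_2\le C$.

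With $\Phi(\epsilon,u):=u-\sinh u+\epsilon(\cosh u-1)$, define

$$b^0:=\rho z+X^T(\epsilon\circ\xi)/n,\qquad\Delta^0:=-M^{-1}b^0,$$
$$v^m:=\lambda\circ\Phi(\epsilon,\Pi_\omega X\Delta^m),\qquad\Delta^{m+1}:=\Delta^0+M^{-1}X^Tv^m/n .$$

For $|u|\le\omega$ and $\epsilon\in\mathcal D$,

$$|\Phi|+|\partial_\epsilon\Phi|\le C\omega^2,\qquad|\partial_u\Phi|\le C\omega.\tag{7}$$

The iteration is therefore a $\frac12$-contraction in $\ell_2$. It has limits $\Delta^\infty$ and $v^\infty$, and $\|\Delta^m-\Delta^\infty\|_2\le C2^{-m}$ uniformly over inputs.

Put $\bar v:=(\lambda-1)\circ XG_{\mathcal S,\mathcal S}^{-1}z$. For $v\in\mathbb C^n$ and $h=M^{-1}X^Tv/n$, put
$$\mathcal E(v):=\big(h,\ B_{\mathcal S^c}^T(\lambda\circ Xh-v)/n\big).$$
We collect all quantities to be bounded in

$$J(\mathbf x):=\max\left\{\max_i|\eta_i|_\square,\ \sup_m\frac{\|X\Delta^m\|_\infty}\omega,\ \frac{\|\mathcal E(v^\infty)\|_\infty}{C_2\omega\rho\sqrt{\log p}},\ \frac{\|M^{-1}z\|_\infty}{C_2\sqrt\ell},\ \frac{\|\mathcal E(\bar v)\|_\infty}{C_2\nu\bar\beta\sqrt{\ell\log p}}\right\}.$$

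**It suffices to show that $J\le1$ at the true input,** which consists of the real signs and the centered counts. If so, neither projection is active, $\lambda$ is the true intensity, and $M=H_{\mathcal S,\mathcal S}$. For $\epsilon=\pm1$ we have $\epsilon(1-e^{-\epsilon u})=u-\Phi(\epsilon,u)$. Thus $\check\theta:=\theta^\natural+\Delta^\infty$ satisfies
$$\nabla f(\check\theta)=B^T(\epsilon\circ\xi+\lambda\circ X\Delta^\infty-v^\infty)/n .$$
Substitution gives $[\nabla f(\check\theta)]_{\mathcal S}=-\rho z$, and (2) with $r=\mathcal E(v^\infty)$. It also gives $\mathcal E(\bar v)=\Gamma_Gz-\Gamma_Hz$, and hence (3).

**Lemma 6.3.** *(a) If $\mathbf x(t)$ is a disc of inputs and $J(\mathbf x(t))\le a\le1$ for all $|t|=1$, then $J(\mathbf x(0))\le a$.*

*(b) On inputs with $\|\xi\|_\infty\le n$, the function $J$ is $Cn^3$-Lipschitz in the $\ell_\infty$-norm.*

*Proof.* (a) The real and imaginary parts of $\eta_i$ are harmonic, so $|\eta_i|_\square\le a$ throughout the disc. Thus $\Pi$ is inactive, and $\lambda$, $M^{-1}$, $\Delta^0$ and $\bar v$ are holomorphic.

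If $\Delta^m$ is holomorphic, the maximum principle gives $\|X\Delta^m\|_\infty\le a\omega$ throughout. Then $\Pi_\omega$ is inactive, and $v^m$ and $\Delta^{m+1}$ are holomorphic. By induction and uniform convergence, so is $v^\infty$. The maximum principle now bounds the last three terms of $J$.

(b) By (6), the maps $\eta$ and $\lambda$ (into $\ell_\infty$) and $M^{-1}$ (in operator norm) are $C\sqrt n$-Lipschitz. The vector $b^0$ has $\ell_2$-norm and Lipschitz constant at most $Cn$. By contraction, every $\Delta^m$ is $Cn^{3/2}$-Lipschitz into $\ell_2$. All numerators in $J$ are therefore $Cn^2$-Lipschitz, and all denominators exceed $c/n$. □

The next lemma is proved in Section 6.3.

**Lemma 6.4.** *Let $\gamma$ be standard normal in $\mathbb R^{s+n}$, and let $(\Xi_i,N_i)$ be independent copies from Lemma 6.2, independent of $\gamma$. For the input with $(z,\epsilon)=\psi(\gamma)$ and $\xi_i=\Xi_i(\lambda_i)$, we have $\mathbb P\{J>1/4\}\le Cn^{-12}$.*

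We return to the true input in two steps. In each we discard the event $\max_iN_i>\sqrt n$, whose probability is below $n^{-12}$ for $n\ge C$.

**Restoring the signs.** Let the coordinates of $(z(t),\epsilon(t))$ be independent discs from Lemma 6.1. Define the input $\mathbf x_1(t)$ by setting $\xi_i(t)=\Xi_i(\lambda_i(t))$. For each $|t|=1$ it has the law in Lemma 6.4. By Lemma 6.3(b), $J(\mathbf x_1(t))$ is $Cn^4$-Lipschitz in $t$.

A union bound over $n^5$ equally spaced points shows that $J\le1/2$ on the whole circle, except with probability $Cn^{-7}$. On this event $\Pi$ is inactive throughout the disc, because $\eta(t)$ is holomorphic. So $\mathbf x_1$ is a disc, and Lemma 6.3(a) gives
$$\mathbb P\{J(\mathbf x_1(0))>1/2\}\le Cn^{-7}.$$

**Restoring the counts.** Given real fair signs, let $\mathbf x_2(t):=(z,\epsilon,(\xi_{\lambda_i}(t))_i)$, using independent discs from Lemma 6.2. For each $|t|=1$ this has the law of $\mathbf x_1(0)$. The same argument gives
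$$\mathbb P\{J(\mathbf x_2(0))>3/4\}\le Cn^{-2}\le1/n .$$
Given any signs for which $\Pi$ is inactive, $\mathbf x_2(0)$ has the law of the true input. For all other signs, both inputs have $J>1$. Hence $J\le1$ at the true input with probability at least $1-1/n$. □

### 6.3. Proof of Lemma 6.4

Let $q:=c_0\ell$, where $c_0\le1$ is chosen in Step 1. We take $n$ large enough that $q\ge2$.

Given the $\Xi_i$, all vectors below are Lipschitz functions of $\gamma$. A dot denotes a derivative in a unit direction of $\gamma$, which exists almost everywhere. Let $|\nabla y|$ be the Euclidean operator norm of the Jacobian of $y$, and put $[y]:=\||\nabla y|\|_{L^q}$. From the definitions,

$$|\nabla z|+|\nabla\epsilon|\le C,\qquad|\nabla\lambda|\le C\sqrt n\,\bar\beta.\tag{8}$$

Call $y$ *odd* if it changes sign under $(z,\epsilon)\mapsto(-z,-\epsilon)$ with the $\Xi_i$ fixed. This map preserves $\lambda$, $\xi$ and $M$, and $\Phi(-\epsilon,-u)=-\Phi(\epsilon,u)$. Hence $\eta$, $b^0$, $\Delta^m$, $v^m$ and $\bar v$ are odd. Odd vectors have mean zero given the $\Xi_i$.

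The Maurey–Pisier inequality [16] states that
$$\mathbb E\,\Upsilon\big(y(\gamma)-\mathbb Ey\big)\le\mathbb E\,\Upsilon\big(\tfrac\pi2Dy(\gamma)\gamma'\big)$$
for Lipschitz $y$, convex $\Upsilon$, and an independent copy $\gamma'$ of $\gamma$. Apply it given the $\Xi_i$, with $\Upsilon=\|\cdot\|_\infty^q$. For odd $y\in\mathbb C^k$ we obtain

$$\big\|\|y\|_\infty\big\|_{L^q}\le C\sqrt{q+\log k}\ \big\|\max_j|\nabla y_j|\big\|_{L^q}.\tag{9}$$

**Step 1: linear systems.** Let $b\in\mathbb C^s$ be odd with finite moments, and put $h=M^{-1}b$ and $u=Xh$. We claim that

$$[h]\le C[b],\qquad[\lambda\circ u]\le C\sqrt n\,[b].\tag{10}$$

Differentiation gives $\dot h=M^{-1}\big(\dot b-X^T(\dot\lambda\circ u)/n\big)$. With $Q:=XM^{-1}X^T/n$, it follows from (8) that
$$|\nabla u_i|\le C\nu|\nabla b|+C\sqrt n\,\bar\beta\Big(\sum_j|Q_{ij}|^2|u_j|^2\Big)^{1/2}.$$
The matrix $Q$ is symmetric, and $\sum_j|Q_{ij}|^2=\|XM^{-1}x_i\|_2^2/n^2\le C\nu^2/n$. By Jensen's inequality,
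$$\sum_i\Big(\sum_j|Q_{ij}|^2|u_j|^2\Big)^{q/2}\le(C\nu^2/n)^{q/2}\sum_j|u_j|^q .$$

Put $V:=(\mathbb E\sum_i|u_i|^q)^{1/q}$. Applying (9) to each $u_i$ separately and summing gives
$$V\le C\sqrt q\,\big(n^{1/q}\nu[b]+\nu\bar\beta V\big),$$
with $C$ independent of $c_0$. By (6), we can fix $c_0=c_0(L)$ so that $C\sqrt q\,\nu\bar\beta\le1/2$. Since $n^{1/q}=e^{1/c_0}$, we obtain $V\le C\nu\sqrt\ell\,[b]$, and so $\bar\beta V\le C[b]$. Now (10) follows from
$$[h]\le C([b]+\bar\beta V),\qquad[\lambda\circ u]\le C\sqrt n\,([h]+\bar\beta V).$$

For odd $v$, take $b=X^Tv/n$. Then (9), (10) and Assumption 3 give

$$[M^{-1}X^Tv/n]\le\frac{C[v]}{\sqrt n},\qquad\big\|\|\mathcal E(v)\|_\infty\big\|_{L^q}\le C\sqrt{\frac{\log p}n}\,[v].\tag{11}$$

**Step 2: the noise.** We show that $[b^0]\le C\rho$. The noncommutative Khintchine inequality (see [19]) states that, for real symmetric $s\times s$ matrices $Z_i$ and independent fair signs,
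$$\Big\|\big\|\sum_i\pm Z_i\big\|_2\Big\|_{L^q}\le C\sqrt{q+\log s}\,\Big\|\sum_iZ_i^2\Big\|_2^{1/2}.$$
Write $Z(\chi):=\frac1n\sum_i\chi_ix_ix_i^T$. We have $(x_ix_i^T)^2\preceq\nu^2x_ix_i^T$. For independent $\chi_i$, symmetrizing the real and imaginary parts therefore gives

$$\big\|\|Z(\chi-\mathbb E\chi)\|_2\big\|_{L^q}\le C\nu\sqrt{\ell/n}\ \big\|\|Z(|\chi|^2)\|_2^{1/2}\big\|_{L^q}.\tag{12}$$

Let $\Sigma:=\|Z((1+N)^2)\|_2$. Since $\|\max_i(1+N_i)\|_{L^{2q}}\le C\ell$, (12) and Cauchy–Schwarz give
$$\|\Sigma\|_{L^q}\le C+C\nu\sqrt{\ell^3/n}\,\|\Sigma\|_{L^q}^{1/2}.$$
By (6), $\|\Sigma\|_{L^q}\le C$.

Writing $\bar\eta=\Pi\eta$, the derivative of $\epsilon_i\xi_i$ is
$$\big(\Xi_i(\lambda_i)-\epsilon_i\lambda_i\bar\eta_i\Xi_i'(\lambda_i)\big)\dot\epsilon_i-\epsilon_i^2\lambda_i\Xi_i'(\lambda_i)\,\dot{\bar\eta}_i .$$
The first term contributes at most $C\sqrt{\Sigma/n}$ to $|\nabla b^0|$.

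For the second term, the real and imaginary parts of $\dot{\bar\eta}_i$ are those of $x_i^T(\beta\circ\dot z)$, each multiplied by an indicator that depends only on $\gamma$. This term therefore contributes at most $C\bar\beta(\|Z(\chi^{(1)})\|_2+\|Z(\chi^{(2)})\|_2)$, where $\chi^{(1)}_i$ and $\chi^{(2)}_i$ are $\epsilon_i^2\lambda_i\Xi_i'(\lambda_i)$ times these indicators. Given $\gamma$, each of the two families is independent, centered, and bounded by $C(1+N_i)$. Applying (12) given $\gamma$, and then (6), we get
$$[b^0]\le C\big(\rho+n^{-1/2}+\bar\beta\nu\sqrt{\ell/n}\big)\le C\rho .$$

**Step 3: the iterates.** By (7) and (8),
$$[v^m]\le C\sqrt n\,\big(\omega[\Delta^m]+\omega^2\bar\beta\big).$$
Steps 1 and 2 then give $[\Delta^0]\le C\rho$ and
$$[\Delta^{m+1}]\le C\rho+C\omega[\Delta^m]+C\omega^2\bar\beta,$$
with $C$ independent of $C_1$. By (6), $\omega\bar\beta\le C_1(L+1)\rho$. So if $c$ is small in terms of $C_1$ and $L$, then $C\omega\le1/2$ and $\omega^2\bar\beta\le\rho$. Induction gives $[\Delta^m]\le C\rho$ for all $m$, still with $C$ independent of $C_1$. Consequently (9) and (11) yield

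$$\big\|\|X\Delta^m\|_\infty\big\|_{L^q}\le\frac{C\omega}{C_1},\qquad\big\|\|\mathcal E(v^m)\|_\infty\big\|_{L^q}\le CC_1\,\omega\rho\sqrt{\log p}.\tag{13}$$

**Step 4: the remaining terms.** Since $|\lambda_i-1|\le C|\eta_i|$, (8) gives
$$|\nabla\bar v|\le C\sqrt n\,\big(\bar\beta\|XG_{\mathcal S,\mathcal S}^{-1}z\|_\infty+\|\eta\|_\infty\big).$$
By (9), $[\bar v]\le C\sqrt n\,\nu\bar\beta\sqrt\ell$. Also $[M^{-1}z]\le C$ by (10). Hence (9) and (11) give

$$\big\|\|M^{-1}z\|_\infty\big\|_{L^q}\le C\sqrt\ell,\qquad\big\|\|\mathcal E(\bar v)\|_\infty\big\|_{L^q}\le C\nu\bar\beta\sqrt{\ell\log p}.\tag{14}$$

By Markov's inequality, a random variable exceeds $e^{13/c_0}$ times its $L^q$-norm with probability at most $n^{-13}$. Choose $C_1$ so that, by (13), $\max_{m\le n}\|X\Delta^m\|_\infty\le\omega/8$ except with probability $2n^{-12}$. Then choose $C_2$ so that, by (13) and (14), the last three terms of $J$ are at most $1/8$ except with probability $3n^{-13}$, when $v^n$ replaces $v^\infty$. Including the iterates with $m>n$ and passing to $v^\infty$ changes these terms by at most $Cn^22^{-n}\le1/8$.

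Finally, the $z_k$ are independent, symmetric and lie in $\mathcal D$. Hoeffding's inequality for the real and imaginary parts of $\eta_i$, together with Assumption 2, gives $\mathbb P\{\max_i|\eta_i|_\square>1/4\}\le4n^{-77}$. This proves the lemma. □
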